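# A Short Proof That the Augmented ART1 Network Carries Out the ART1 Search

Claude

*Autonomous unpublished manuscript*

**Abstract**—Heileman, Georgiopoulos, and Abdallah showed that a system of differential equations, the augmented ART1 network, reproduces the search performed by ART1. A shorter proof of their theorem is given here. It assumes that the network starts at rest, that the bottom-up inputs are large enough and sufficiently separated, and that the parameters satisfy seven explicit constraints. One linear differential inequality controls all the nodes waiting to be searched, and one invariant identifies every winner. No approximations are made, and the weights may change throughout the search. For a small category threshold, the original constraints imply the new ones when the inhibition is strong and the learning is slow, once two of their constants are corrected. One correction is a sign, and the original statement is shown to fail without it.

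## I. INTRODUCTION

The ART1 model of Carpenter and Grossberg [2] classifies a binary pattern by trying its category nodes in decreasing order of bottom-up input until one matches. Heileman, Georgiopoulos, and Abdallah [1] expressed the whole model, including its reset mechanism, as a system of differential equations, the *augmented ART1 neural network* (AART1-NN). Their main theorem, Statement 2 of [1], says that under constraints labeled CON1–CON17 this system passes through the same sequence of events as ART1.

The network and its analysis first appeared in [3], [4], and an analog circuit for it was designed in [5]. Raijmakers and Molenaar [6] later gave a continuous-time implementation of a different network, based on ART2. We know of no proof of the theorem later than [1].

The difficulty is that the input field needs time to recover after a reset, and during that time an inferior category can gain a head start. We take from [1] the division of time into intervals, and the idea that inhibition drives all waiting nodes close to a common floor. Three observations then replace the calculations in Appendices D–F of [1].

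i) A rejected node stays active at least as long as its inhibitory node needs to charge. That node is a pure integrator, so this time is a known constant.

ii) A single inequality bounds every waiting node, both during and after inhibition.

iii) The node with the largest input keeps its lead if each activity is measured as a fraction of its own equilibrium. This treats all competitions alike, without computing their durations.

Section II describes the network. Section III states and proves the theorem. Section IV derives its hypotheses from those of [1] and treats the numerical example given there. Section V concludes, and the Appendix shows that the sign correction is necessary.

## II. THE AUGMENTED ART1 NEURAL NETWORK

### A. Architecture

The field $F_1$ has nodes $v_i$, $1\le i\le M$. The field $F_2$ has *category nodes* $v_j$, $M<j\le N$, each with an inhibitory node $\hat v_j$. There is also a reset node $v_r$. The activities of these four kinds of node are $x_i,x_j,\hat x_j,x_r$, and their thresholds are $\delta_1,\delta_2,\hat\delta_2,\delta_r$.

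A node is *active* when its activity exceeds its threshold. Its output $f_i,f_j,\hat f_j$, or $f_r$ is then 1, and is otherwise 0. We call $v_j$ *latched* when $\hat v_j$ is active.

The nonzero binary input $I$ is identified with the set $\{i:I_i=1\}$. We write
$$X=\{i:f_i=1\},\qquad S=\sum_j f_j,\qquad T_j=D_2\sum_{i\in X}z_{ij}.$$
There is a *mismatch* when $|X|<\rho|I|$.

### B. Network Equations

While $I$ is present, the equations of [1] are
$$\epsilon_1\dot x_i=-x_i+(1-A_1x_i)\Big(I_i+D_1\sum_j f_jz_{ji}\Big)-(B_1+C_1x_i)S,\tag{1}$$
$$\epsilon_2\dot x_j=-x_j+(1-A_2x_j)(f_j+T_j)-(B_2+C_2x_j)(S-f_j+\hat f_j),\tag{2}$$
$$\epsilon_r\dot x_r=-A_rx_r+\mathbf 1\big[\,|X|<\rho|I|\,\big],\tag{3}$$
$$\epsilon_2\dot{\hat x}_j=f_rf_j,\tag{4}$$
$$\epsilon_z\dot z_{ji}=f_j(f_i-z_{ji}),\tag{5}$$
$$\epsilon_z\dot z_{ij}=Kf_j\big[Lf_i-\big((L-1)f_i+|X|\big)z_{ij}\big].\tag{6}$$
All parameters are positive, $L>1$, and $\rho\le1$. Put $b=B_2/C_2$. The signs of the right-hand sides at the endpoints show that the bounds
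$$x_i\le 1/A_1,\quad -b\le x_j\le 1/A_2,\quad 0\le x_r\le 1/A_r,\quad 0\le z_{ji}\le1,\quad z_{ij}\ge0$$
are preserved. By (4), a latched node stays latched. By (5) and (6), the weights of a category node change only while it is active.

A trajectory is continuous and satisfies (1)–(6) between switches of the outputs, which are finite in number on bounded intervals. At a switch, outputs are given their values immediately afterward. The proof follows the trajectory from switch to switch, and its inequalities force the direction in which each node leaves its threshold. It therefore also gives existence and uniqueness.

## III. ANALYSIS OF THE AUGMENTED ART1 NEURAL NETWORK

### A. Preliminaries

At time $t_0$ let all activities be zero, with $0\le z_{ji}\le 1$ and $z_{ij}\ge0$. Define
$$O_j=D_2\sum_{i\in I}z_{ij}(t_0),\qquad y_j=\frac{O_j}{1+A_2O_j}.$$
Thus $y_j$ is the equilibrium of $x_j$ under the input $O_j$ alone. As in [1], we make three *standing assumptions*:

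- $O_{M+1}>\dots>O_N$.
- Each of these inputs can activate its node, that is, $y_N>\delta_2$.
- A constant $O_{\max}$ bounds all the inputs $O_j$ and $T_j$ throughout the presentation.

The *template* of $v_j$ is its set of strong top-down connections,
$$V_j=\{i:z_{ji}(t_0)\ge z^*\},\qquad z^*=\frac{B_1-1+\delta_1(1+A_1+C_1)}{D_1(1-A_1\delta_1)}.$$
(In [1] equality counts as weak, but (9) below shows that such a connection keeps $v_i$ active.) Fix $m>0$ such that $z_{ji}(t_0)\le z^*-m$ for all $j$ and all $i\in I\setminus V_j$.

ART1 tries $v_{M+1},v_{M+2},\dots$ in turn, and stops at the first node with $|I\cap V_j|\ge\rho|I|$. In *Case 1* it stops at $v_{M+\Gamma}$. In *Case 2* every node is rejected, and we set $\Gamma=N-M$. Table I names the corresponding events in the AART1-NN.

**TABLE I. Time Instances**

| Instance | Event |
|---|---|
| $t_1^{\gamma-1}$ | $X$ becomes equal to $I$ |
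| $t_2^\gamma$ | $v_{M+\gamma}$, and no other category node, is activated |
| $t_3^\gamma$ | $v_r$ is activated |
| $t_4^\gamma$ | $v_{M+\gamma}$ is deactivated |

When $S=0$, a node $v_i$ with $i\in I$ rises from $x\le\delta_1$ to its threshold in time
$$R(x)=\frac{\epsilon_1}{1+A_1}\ln\frac{1-(1+A_1)x}{1-(1+A_1)\delta_1}.$$
We use the constants
$$\ell=\frac{1-B_1}{1+A_1+C_1},\quad \tau_0=R(0),\quad \tau_1=R(\ell),\quad \tau_r=\frac{\epsilon_r}{A_r}\ln\frac1{A_r\delta_r},\quad \sigma=\epsilon_2\hat\delta_2.$$
Here $\tau_1$ will bound the recovery time of $F_1$, $\tau_r$ will bound the discharge time of $v_r$, and $\sigma$ is the charging time of an inhibitory node. Finally, put $\alpha=1+A_2O_{\max}$, $\beta=O_{\max}+\alpha b$, and
$$\eta=\frac{\beta}{\alpha+C_2}+(b+\delta_2)e^{-(\alpha+C_2)\sigma/\epsilon_2},\qquad h(s)=\eta+\frac\beta\alpha\big(1-e^{-\alpha s/\epsilon_2}\big),\qquad p=1-\frac{h(\tau_1)}b.$$

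The constraints are listed in Table II. Note that H2 gives $\ell<\delta_1$.

**TABLE II. Constraints**

| | Constraint | Counterpart in [1] |
|---|---|---|
| H1 | $(1+A_1)\delta_1<1,\ \ A_r\delta_r<1,\ \ (1+A_2)\delta_2<1$ | CON16, CON17, $\delta_2$ small |
| H2 | $\max(1,D_1)(1-A_1\delta_1)<B_1+(1+C_1)\delta_1$ | CON7a |
| H3 | $B_2>1+O_{\max}$ | CON10 |
| H4 | $1-e^{-A_r\tau_0/\epsilon_r}<A_r\delta_r$ | CON8 |
| H5 | $A_1D_1m^2\epsilon_z>2\epsilon_1$ | CON1 |
| H6 | $h(\tau_1+\tau_r)<b+\delta_2$ | CON15 |
| H7 | $y_{k+1}\le p\,y_k$ for $M+2\le k<N$ | CON14 |

**Statement A:** *Suppose that the network starts at rest, that the standing assumptions and H1–H7 hold, and that $I$ is held at the input. Then the events of Table I that occur are exactly the following, in strictly increasing order of time.*

**Case 1:** $t_1^0;\ \ t_2^\gamma,t_3^\gamma,t_4^\gamma,t_1^\gamma$ *for* $\gamma=1,\dots,\Gamma-1;\ \ t_2^\Gamma$. *The node $v_j$ with $j=M+\Gamma$ then stays active, $X$ settles at $I\cap V_j$, and*
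$$z_{ji}\to\mathbf 1[i\in I\cap V_j],\qquad z_{ij}\to\frac{L\,\mathbf 1[i\in I\cap V_j]}{L-1+|I\cap V_j|}.$$

**Case 2:** $t_1^0;\ \ t_2^\gamma,t_3^\gamma,t_4^\gamma,t_1^\gamma$ *for* $\gamma=1,\dots,\Gamma$. *No category node is activated afterward.*

The input may be withdrawn at any later time, called $t_5$ in [1]. The statement therefore covers both fast and slow learning.

### B. Proof of Statement A

Our only tool is the standard comparison principle. If $\epsilon\dot u\le a-cu$ with $c>0$, then
$$u(t+s)\le a/c+\big(u(t)-a/c\big)e^{-cs/\epsilon}.\tag{7}$$
This follows by differentiating $(u-a/c)e^{ct/\epsilon}$. We first read four facts from the equations.

*Fact 1:* If $v_k$ is latched or another category node is active, then $\epsilon_2\dot x_k\le1+O_{\max}-B_2<0$ whenever $x_k\ge0$. So $v_k$ cannot be activated, and if active it is deactivated in finite time.

*Fact 2:* An active category node that receives no inhibition stays active. Indeed, at $x_j=\delta_2$ the right side of (2) is at least $1-(1+A_2)\delta_2>0$.

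*Fact 3:* As long as $S\le1$, we have $X\subseteq I$. For $i\notin I$ and $x_i=\delta_1$, the right side of (1) is $-\delta_1$ if $S=0$. If $S=1$, it is at most $D_1(1-A_1\delta_1)-B_1-(1+C_1)\delta_1$, which is negative by H2.

*Fact 4:* Let $v_k$ be inactive and unlatched, and let $u_k=x_k+b$ be its height above the floor. Replacing $T_k$ by $O_{\max}$ in (2) gives
$$\epsilon_2\dot u_k\le\beta-(\alpha+C_2S)u_k.\tag{8}$$

We now use induction on $\gamma$. With $j=M+\gamma$, the hypothesis at time $t_1^{\gamma-1}$ has three parts.

**(a)** $X=I$ and $S=0$. The category nodes before $v_j$ are latched, and the others have never been active.

**(b)** $x_k/y_k\le x_j/y_j$ for all $k>j$.

**(c)** At the next activation of a category node, $x_r<\delta_r$.

*The Time Interval After $t_0$:* The nodes of $I$ reach threshold together at $t_1^0=t_0+\tau_0$. Until then all category activities are zero, which gives (a) and (b). By (3) and H4, $x_r<\delta_r$ up to $t_1^0$. It then decreases as long as $X=I$, which gives (c).

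*The Time Interval After $t_1^{\gamma-1}$:* Until a category node is activated, $X=I$ and $T_k=O_k$ for $k\ge j$. By (2), the positive quantity $1-x_k/y_k$ decays exponentially at rate $(1+A_2O_k)/\epsilon_2$. For $k=j$ it starts smallest, by (b), and it decays fastest. Hence (b) persists, and as long as $x_j\le\delta_2$,
$$x_k\le(y_k/y_j)\,\delta_2<\delta_2\qquad(k>j).$$
The latched nodes stay inactive by Fact 1. Since $y_j>\delta_2$, the node $v_j$ is activated, and it is activated alone. This is $t_2^\gamma$.

*The Time Interval After $t_2^\gamma$:* While $v_j$ is active, $S=1$ by Fact 1. For $i\in I$, equation (1) becomes
$$\epsilon_1\dot x_i=D_1(1-A_1\delta_1)(z_{ji}-z^*)-(1+A_1+C_1+A_1D_1z_{ji})(x_i-\delta_1).\tag{9}$$
If $i\in V_j$, then $z_{ji}$ does not decrease while $v_i$ is active. So the first term stays nonnegative, and $x_i$ stays above $\delta_1$.

Suppose $i\notin V_j$, and put $s=t-t_2^\gamma$. By (5), $z_{ji}\le z^*-m+s/\epsilon_z$. So while $v_i$ is active,
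$$\epsilon_1\dot x_i\le-D_1(1-A_1\delta_1)(m-s/\epsilon_z).$$
Let $s_0=2\epsilon_1/(A_1D_1m)$, which is less than $m\epsilon_z$ by H5. The mean of $m-s/\epsilon_z$ on $[0,s_0]$ exceeds $m/2$. Over that interval, $x_i$ would therefore fall by more than $1/A_1-\delta_1$. Hence $v_i$ is deactivated before $s_0$, with $z_{ji}$ still below $z^*$. From then on $z_{ji}$ does not increase, and (9) keeps $v_i$ inactive.

Thus, while $v_j$ is active, $X$ shrinks monotonically from $I$ to $I\cap V_j$ within time $s_0$. This is the 2/3 rule of [2]. By Fact 2, $v_j$ stays active until it is latched, and latching requires $v_r$ to be active. By (c), $v_r$ is initially inactive. There are two possibilities.

- If $|I\cap V_j|\ge\rho|I|$, no mismatch occurs. Then $v_r$ is never activated, and $v_j$ stays active. The limits of the weights follow from (5) and (6), and Case 1 is complete.
- Otherwise a mismatch begins, and it lasts as long as $v_j$ is active. Then $x_r$ rises toward $1/A_r>\delta_r$ and crosses its threshold. This is $t_3^\gamma$.

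*The Time Interval After $t_3^\gamma$:* By (4), $v_j$ is latched at $t_3^\gamma+\sigma$. By Fact 1, it is then deactivated for good. This is $t_4^\gamma$.

The nodes $v_k$ with $k>j$ had $u_k\le b+\delta_2$ at $t_2^\gamma$, and have since been inhibited for a time at least $\sigma$. So (7) and (8) with $S=1$ give
$$u_k(t_4^\gamma)\le\eta.$$
For $i\in I$, discarding the top-down term of (1) gives
$$\epsilon_1\dot x_i\ge(1+A_1+C_1)(\ell-x_i)\tag{10}$$
on $[t_2^\gamma,t_4^\gamma]$. Hence $x_i(t_4^\gamma)\ge\ell$.

*The Time Interval After $t_4^\gamma$:* Now $S=0$. Until the next activation of a category node, (7) and (8) give
$$u_k(t_4^\gamma+s)\le h(s)\qquad(k>j).\tag{11}$$
By H6, that activation comes later than $t_4^\gamma+\tau_1+\tau_r$.

Meanwhile the nodes of $I$ removed by the mismatch recover. So $X$ grows back to $I$ at a time $t_1^\gamma\in(t_4^\gamma,\,t_4^\gamma+\tau_1]$, which gives (a) for $\gamma+1$. The mismatch has ended by $t_1^\gamma$, and $x_r$ then decays from at most $1/A_r$ to at most $\delta_r$ within time $\tau_r$. This gives (c).

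Finally, (11) gives $x_k\le-pb$ at $t_1^\gamma$. For $k>j+1$, H7 gives $y_k\le p\,y_{j+1}$, and therefore
$$\frac{x_k}{y_k}\le-\frac{pb}{y_k}\le-\frac b{y_{j+1}}\le\frac{x_{j+1}}{y_{j+1}}.$$
This is (b), and the induction is complete. If $j=N$, all category nodes are latched and none can be activated again, which is Case 2. ∎

The time for which a rejected node is active is bounded independently of $\epsilon_z$. Its weights therefore change by $O(1/\epsilon_z)$, which justifies their treatment as constants in [1].

## IV. PARAMETER CHOICES

### A. The Original Constraints

Constraint H2 follows from CON7a, and H3, H4, and the first two parts of H1 are constraints of [1]. The third part of H1 says that self-excitation can hold a winner above threshold. In [1] the threshold $\delta_2$ is taken to be small, and the persistence of the winner is used tacitly.

In [1], CON11b sets $B_2=p_1O_{\max}^2$ and $C_2=p_1O_{\max}$ with $p_1\gg1$, so that $b=O_{\max}$. With $E=e^{-\alpha\tau_1/\epsilon_2}$, define
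$$p_5=E-\frac{1-E}\alpha,\qquad p_7=\frac{p_5}{1+(1-p_5)A_2O_{\max}},\qquad p_8=(A_r\delta_r)^{\alpha\epsilon_r/(A_r\epsilon_2)}.\tag{12}$$
Constraints CON14 and CON15 are
$$O_{k+1}<p_7O_k\quad(M+2\le k<N),\qquad -p_5p_8O_{\max}+(1-p_8)\frac{O_{\max}}\alpha<\delta_2.\tag{13}$$

The constants (12) differ from those of [1] in two places.

- Table V of [1] has a plus sign in $p_5$. Equation (E.1) of [1], from which $p_5$ is derived, gives the minus sign. The Appendix shows that the theorem is false with the plus sign.
- Appendix F of [1] uses $\delta_r$ in place of $A_r\delta_r$ in $p_8$. This rests on the bound $x_r\le1$, which is guaranteed only for $A_r\ge1$. In that range, our $p_8$ makes (13) no harder to satisfy.

The theorem of [1] now follows, with "$\gg$" read as "sufficiently large."

**Statement B:** *Suppose that the network starts at rest and satisfies the standing assumptions, H1, H2, H4, CON11b, and (13), with the constants (12). Fix the input, the initial weights, and the other parameters. Then the conclusion of Statement A holds for all sufficiently large $p_1$ and $\epsilon_z$.*

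*Proof:* H3 holds for large $p_1$, and H5 holds for large $\epsilon_z$. Also, $\eta\to0$ as $p_1\to\infty$. Substitution gives
$$p=p_5-\eta/b,\qquad h(\tau_1+\tau_r)-b=\eta-p_5p_8O_{\max}+(1-p_8)O_{\max}/\alpha.$$
So H6 holds for large $p_1$. For $0<q\le1$, the identity $1/y_k=1/O_k+A_2$ shows that
$$O_{k+1}<\frac{q\,O_k}{1+(1-q)A_2O_{\max}}\quad\Longrightarrow\quad y_{k+1}<q\,y_k.\tag{14}$$
If H7 is not vacuous, then (13) forces $p_5>0$. Taking $q=p_5$ in (14) gives H7 for large $p_1$. ∎

### B. A Bound Independent of the Inhibitory Threshold

The proof of Statement A uses $\sigma$ in $\eta$ only as a lower bound on $t_4^\gamma-t_2^\gamma$. When $\hat\delta_2$ is very small, the fall time of $F_1$, which is the quantity used in [1], gives better constants. Put
$$p_2=\frac1{1+A_1}-\Big(\frac1{1+A_1}-\delta_1\Big)\Big(1-\frac{\alpha\delta_2}{O_{\max}}\Big)^{(1+A_1)\epsilon_2/(\alpha\epsilon_1)},$$
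$$p_3=\frac{\delta_1-\ell}{p_2-\ell},\qquad \sigma'=\frac{\epsilon_1\ln(1/p_3)}{1+A_1+C_1}.$$
*Statement A remains true with $\sigma'$ in place of $\sigma$ in $\eta$, provided that the resulting $p$ is nonnegative.*

To see this, note that the induction then gives $x_j\le0$ at $t_1^{\gamma-1}$. Since $\epsilon_2\dot x_j\le O_{\max}-\alpha x_j$ during the competition, it lasts at least $-(\epsilon_2/\alpha)\ln(1-\alpha\delta_2/O_{\max})$. In that time, every $x_i$ with $i\in I$ rises from at least $\delta_1$ to at least $p_2$. By (10), none returns to $\delta_1$ sooner than $\sigma'$ after $t_2^\gamma$. Hence $t_4^\gamma-t_2^\gamma\ge\sigma'$.

With this choice and CON11b,
$$p_5-p=\frac{1+\alpha}{\alpha+C_2}+\Big(1+\frac{\delta_2}b\Big)\,p_3^{\,(\alpha+C_2)\epsilon_1/((1+A_1+C_1)\epsilon_2)}.$$
Constraints CON11a, CON11c, and CON11d of [1] declare these two terms negligible. So we need the inhibition to be no stronger than [1] does.

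### C. An Example

The choice $O_{\max}=D_2L$ is valid whenever the sums $Z_j=\sum_iz_{ij}$ start below $L$, as CON5 of [1] ensures. Indeed, (6) gives $\epsilon_z\dot Z_j\le Kf_j|X|(L-Z_j)$.

The example in Table IV of [1] has
$$A_1=D_1=D_2=K=\rho=\epsilon_z=1,\quad B_1=0.5,\quad C_1=100,\quad A_2=0.3,\quad B_2=C_2=10^4,$$
$$A_r=2,\quad L=1.01,\quad \epsilon_1=\epsilon_r=0.001,\quad \epsilon_2=\delta_1=\delta_2=0.01,\quad \delta_r=0.02,\quad\hat\delta_2=10^{-4}.$$
Constraints H1–H4 hold with $O_{\max}=1.01$. Using $\sigma'\approx2.85\times10^{-5}$, we find
$$\eta\approx2.3\times10^{-4},\qquad p\approx0.99857,\qquad h(\tau_1+\tau_r)\approx0.34,$$
so H6 holds. Constraint H5 holds if the weak weights lie at least $0.045$ below $z^*\approx0.525$. By (14), H7 holds if $O_{k+1}\le0.998\,O_k$ for $M+2\le k<N$. The ratio $0.99979$ quoted in [1] results from the plus sign in $p_5$.

## V. CONCLUSIONS

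For an input presented to the network at rest, and under the standing assumptions and H1–H7, the AART1-NN performs exactly the ART1 search. The order of search rests on inequality (8) and on the ordering of the ratios $x_k/y_k$. The argument applies to the full system with changing weights, and it yields the theorem of [1] with the corrected constants (12).

## APPENDIX

In this appendix we show that Statement 2 of [1] fails if $p_5$ is defined as $E+(1-E)/\alpha$, however large $p_1$ and $\epsilon_z$ are. Nothing above depends on this.

Take the parameters of Section IV-C, except that $A_2\le0.3$ is to be chosen, $B_2$ and $C_2$ are given by CON11b, and $p_1$ and $\epsilon_z$ are large. Let $M=2$, $N=5$, and $I=\{1,2\}$. Let $v_3$ have learned the pattern $\{1\}$, so that $z_{13}=z_{31}=1$ and $z_{23}=z_{32}=0$. Let $v_4$ and $v_5$ have top-down weights 1 and bottom-up weights
$$(z_{14},z_{24})=(0.2,\,0.4),\qquad (z_{15},z_{25})=\lambda\,(0.4,\,0.2),\qquad \tfrac12<\lambda<1.$$
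Then $O_3=1>O_4=0.6>O_5=0.6\lambda$. The proof in Section III does not use H7 before $t_1^1$, so $v_3$ is chosen and reset. At $t_4^1$, both $x_4$ and $x_5$ lie in $[-b,-b+\eta]$, and $\eta\to0$ uniformly in $A_2$ as $p_1\to\infty$.

The node $v_2$ leaves $X$ at least $\sigma$ before $t_4^1$, and $z_{32}\le s_0/\epsilon_z\le z^*/2$ for large $\epsilon_z$. By (9), $x_2(t_4^1)$ lies below $\delta_1$ by a fixed amount. The recovery time $w=t_1^1-t_4^1$ therefore lies in an interval $[w_0,\tau_1]$, where $w_0>0$ is independent of $A_2,\lambda,p_1,\epsilon_z$. During the recovery, $(T_4,T_5)=(0.2,0.4\lambda)$. Afterward, $(T_4,T_5)=(0.6,0.6\lambda)$.

In the limiting case $A_2=0$, $\lambda=1$, $\eta=0$, equation (2) gives
$$x_5-x_4=0.2\,\big(1-e^{-w/\epsilon_2}\big)\,e^{-(t-t_1^1)/\epsilon_2}>0\qquad(t\ge t_1^1).$$
So $v_5$ reaches threshold strictly before $v_4$. The times to threshold depend continuously on $A_2$, $\lambda$, $w$, and the starting values, and $w$ ranges over a compact set. Hence there is a $\lambda<1$ for which $v_5$ wins for all small $A_2$ and all large $p_1$ and $\epsilon_z$.

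With the plus sign, however, $p_5\to1$ and $p_7\to1$ as $A_2\to0$. So CON14 holds for small $A_2$, while the other constraints of [1] remain satisfied. The network nevertheless tries $v_5$ before $v_4$.

## REFERENCES

[1] G. L. Heileman, M. Georgiopoulos, and C. Abdallah, "A dynamical adaptive resonance architecture," *IEEE Trans. Neural Networks*, vol. 5, no. 6, pp. 873–889, 1994.

[2] G. A. Carpenter and S. Grossberg, "A massively parallel architecture for a self-organizing neural pattern recognition machine," *Computer Vision, Graphics, and Image Processing*, vol. 37, pp. 54–115, 1987.

[3] G. L. Heileman and M. Georgiopoulos, "The augmented ART1 neural network," in *Proc. Int. Joint Conf. Neural Networks*, Seattle, WA, July 1991.

[4] M. Georgiopoulos and G. L. Heileman, "The analysis of the augmented ART1 neural network," in *Proc. Int. Joint Conf. Neural Networks*, Singapore, Nov. 1991, pp. 2658–2663.

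[5] C. S. Ho, J. J. Liou, M. Georgiopoulos, G. L. Heileman, and C. Christodoulou, "Analogue circuit design and implementation of an adaptive resonance theory (ART) neural network architecture," *Int. J. Electronics*, vol. 76, no. 2, pp. 271–291, 1994.

[6] M. E. J. Raijmakers and P. C. M. Molenaar, "Exact ART: A complete implementation of an ART network," *Neural Networks*, vol. 10, no. 4, pp. 649–669, 1997.
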